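# The Price of Sample-Path Conservatism in Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conservative bandit problems in which the realized cumulative reward must never fall below a fraction $1-\alpha$ of what a default arm with reward $\mu_0$ would earn. Du, Wang and Huang (2021) stated that their reduction makes every sublinear-regret algorithm conservative at a cost independent of the horizon $T$. We show that this fails even for an algorithm with logarithmic regret. We then give a reduction that works for every sublinear-regret algorithm, preserves the leading constant of its regret, and plays the default arm a bounded number of times in expectation. For $K$-armed and $d$-dimensional linear bandits we obtain regret $O(\sqrt{KT}+K/\alpha)$ and $O(d\sqrt T+d^2/\alpha)$, removing the logarithms and the factor $1/\mu_0$ of earlier bounds. Finally, we characterize the exact leading constant of the minimax price for $K$ arms. For example, when $\mu_0=1/2$ and $T\ge K/\alpha$, the minimax regret is $(K+1)/(4\alpha)\pm O(\sqrt{KT})$.

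## 1 Introduction

A bandit algorithm can have small regret in the long run and still lose heavily while it explores. Conservative bandit problems (CBPs), introduced by Wu et al. (2016), limit this loss by tying the learner to a default arm. Du et al. (2021) impose the requirement on the rewards actually received, at every time and with certainty. We work in their model.

Their algorithm GenCB follows a standard algorithm whenever a zero reward would be affordable, and otherwise plays the default arm. Their main theorem asserts that a sublinear regret bound $B(T)$ becomes $B(T)+O(1)$. However, a default pull earns a margin of only $\alpha\mu_0$, so rare long runs of bad pulls are expensive to finance. An expected regret bound does not exclude such runs.

Our remedy is a second learner, the *sponsor*, whose profits pay for the exploration of the first. The default arm then finances only the sponsor, whose losses we can control.

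| Problem | Work | Conservative regret | Constraint |
|---|---|---|---|
| Regret $\sqrt{DT}$ | Yang et al. (2022) | $\tilde O\big(\frac{D\Delta_0}{\alpha\mu_0g}\big)$ | H |
| | Theorem 1 | $O\big(\frac{D\Delta_0}{\alpha\mu_0g}\big)$ | S |
| $K$ arms | Du et al. (2021) | $O\big(\frac{H\Delta_0}{\alpha\mu_0g}\ln^2\frac{H}{\alpha\mu_0g}\big)$ | S |
| | Yang et al. (2022) | $\tilde O\big(\frac{K\Delta_0}{\alpha\mu_0g}\big)$ | H |
| | Theorem 2 | $O\big(\frac{K\Delta_0}{\alpha g}\big)$ | S |
| | Theorem 4 | minimax $\kappa/\alpha$, with exact $\kappa$ | S |
| Linear | Du et al. (2021) | $O\big(\frac{d^2\Delta_0}{\alpha\mu_0g}\ln^2\frac{d}{\alpha\mu_0g}\big)$ | S |
| | Yang et al. (2022) | $\tilde O\big(\frac{d^2\Delta_0}{\alpha\mu_0g}\big)$ | H |
| | Theorem 3 | $O\big(\frac{d^2\Delta_0}{\alpha g}\big)$ | S |

*Table 1. Here $\Delta_0$ is the gap of the default arm, $g=\Delta_0+\alpha\mu_0$, and $H=\sum_{i\ne *}\Delta_i^{-1}\ge K-1$. In the last column, S is the sample-path constraint and H is a high-probability constraint on mean rewards. Neither constraint implies the other.*

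We make three contributions.

- We disprove Theorem 1 of Du et al. in its stated generality, and give a reduction that holds for all sublinear regret bounds (Proposition 1 and Theorem 1).
- For multi-armed and linear bandits, we obtain conservative regrets of the optimal worst-case order (Theorems 2 and 3).
- For $K$ arms, we characterize the sharp constant for every $\mu_0$ and evaluate it for two infinite families of baselines (Theorems 4 and 5).

### 1.1 Related Work

**Conservative Bandit Literature.** Constraints on mean rewards have been studied for multi-armed bandits (Wu et al. 2016), linear bandits (Kazerouni et al. 2017; Garcelon et al. 2020), and nonlinear and dueling bandits (Deb et al. 2025, 2026). The sharpest general bounds we know are those of Yang et al. (2022), which are tight up to logarithms for constant $\mu_0$. Their upper bounds use high-probability regret guarantees, together with confidence bounds or knowledge of $\Delta_0$. Our notion of budget is the sample-path version of theirs and of Wu et al.'s. The lower bounds in these two papers contain $1/\mu_0$ because their noise level does not shrink with the means. In the present model, the variance of a reward is at most its mean.

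**Satisficing and Survival Bandit Literature.** Feng et al. (2025) restart a black-box learner over growing blocks to obtain constant satisficing regret. Covering later losses by earlier gains appears in Even-Dar et al. (2008) and Hu et al. (2026). The rule used for Theorem 5 is a randomized version of the RS rule of Tamatsukuri and Takahashi (2019). It is also close to the EXPLOIT policies of Riou et al. (2022), whose matching bounds on ruin probabilities are the nearest precedent for Theorem 5(c).

## 2 Problem Formulation

**Standard Bandit Problems.** Each pull of an arm $x\in\mathcal X$ returns a fresh sample from an unknown distribution on $[0,1]$ with mean $\mu_x$. Let $\mu_*=\max_x\mu_x$. For a standard algorithm $\mathcal A$ that pulls $x_1,x_2,\dots$ and receives $r_1,r_2,\dots$, write
$$S_n=\sum_{t\le n}r_t,\qquad \mathcal R_n=\sum_{t\le n}(\mu_*-\mu_{x_t}),\qquad \xi_n=\sum_{t\le n}(\mu_{x_t}-r_t).$$
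Thus $\mu_*n-S_n=\mathcal R_n+\xi_n$.

**Conservative Bandit Problems.** There is also a default arm $x_0$ with known constant reward $\mu_0\in(0,\mu_*)$. Given $\alpha\in(0,1)$, put
$$b=(1-\alpha)\mu_0,\qquad \Delta_0=\mu_*-\mu_0,\qquad g=\mu_*-b=\Delta_0+\alpha\mu_0 .$$
An algorithm is *conservative* if, almost surely on every instance, its total reward after $t$ rounds is at least $bt$ for all $t\le T$. Every such algorithm satisfies
$$\mathbb E\mathcal R_T\le gT.\tag{1}$$
We write $N_0(T)$ for the number of default pulls and call $\Delta_0\mathbb EN_0(T)$ the conservative regret.

The *budget* of a standard algorithm is
$$W_n(\mathcal A)=\max_{1\le m\le n}(bm-S_{m-1}),\qquad W(\mathcal A)=\sup_nW_n(\mathcal A).$$
The notation $O(\cdot)$ hides absolute constants, while $O_\nu(\cdot)$ and $o(\cdot)$ may depend on the instance and the base algorithm.

## 3 A Sponsored Solution to Conservative Bandits

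At time $t$, GenCB$(\mathcal A)$ lets $\mathcal A$ pull if the reward collected so far is at least $bt$, and otherwise plays $x_0$. Its cost is determined by the budget. All lemmas are proved in the supplementary material.

**Lemma 1.** (a) GenCB$(\mathcal A)$ is conservative and makes exactly $\lceil W_m(\mathcal A)/(\alpha\mu_0)\rceil$ default pulls before its $m$-th regular pull. Hence
$$\mathbb EN_0(T)\le1+\frac{\mathbb EW(\mathcal A)}{\alpha\mu_0},\qquad \mathbb E\mathcal R_T\le\mathbb E\mathcal R_T(\mathcal A)+\Delta_0\mathbb EN_0(T).$$

(b) Every conservative algorithm induces a standard algorithm $\mathcal A$ with the following property. On each instance where all regular arms return $0$ with positive probability, $\alpha\mu_0N_0(T)\ge W_m(\mathcal A)$ almost surely for all $1\le m\le\alpha T$.

**Proposition 1.** There is a standard algorithm with regret at most $B(n)=1+\ln n$ for which GenCB has regret at least $\frac{1+\alpha}{2\alpha}\ln\lfloor\alpha(T-1)\rfloor$. In particular, no bound $B(T)+C\Delta_0$ with $C$ independent of $T$ holds.

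*Proof.* Let $\mu_0=1/2$, and let two arms have deterministic rewards $0$ and $1$ in unknown order. The algorithm draws an integer $L$ with $\Pr[L\ge\ell]=1/\ell$, pulls arm 1 for $L$ rounds, and then always pulls the better arm. Its regret is at most $\mathbb E\min\{L,n\}\le1+\ln n$.

If arm 1 pays $0$, then $b\min\{L,m\}\le W_m\le bm$. Take $m=\lfloor\alpha(T-1)\rfloor$. By Lemma 1(a), the $m$-th regular pull occurs by time $m/\alpha+1\le T$. The regret is therefore at least
$$\Big(1+\frac{\Delta_0b}{\alpha\mu_0}\Big)\mathbb E\min\{L,m\}\ge\frac{1+\alpha}{2\alpha}\ln m.\qquad\square$$

The proof of Du et al. applies the regret bound at the last default pull, which is a random time. Proposition 1 concerns their general theorem only, and does not refute their bounds for specific UCB algorithms.

A *sponsor* $\mathcal F$ is a standard algorithm together with a nondecreasing payout process $P_n$. Here $P_0=0$, and $P_n$ is known after $n$ pulls of $\mathcal F$.

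> **Algorithm 1: SponCB.** Input: standard algorithm $\mathcal A_S$, sponsor $\mathcal F$.
>
> At time $t$, suppose $\mathcal A_S$ has made $j$ pulls and $\mathcal F$ has made $n$.
> 1. If the total reward so far is below $bt$, play $x_0$.
> 2. Otherwise, if $b(j+1)-S_j(\mathcal A_S)\le P_n$, let $\mathcal A_S$ pull.
> 3. Otherwise, let $\mathcal F$ pull.
>
> Each of $\mathcal A_S$ and $\mathcal F$ sees only its own observations.

Steps 2 and 3 define a standard algorithm $\mathcal A_S\oplus\mathcal F$. SponCB equals GenCB$(\mathcal A_S\oplus\mathcal F)$, so it is conservative. We build the sponsor from a *helper*, which is a family of standard algorithms $\mathcal G_n$ indexed by their horizon.

> **Algorithm 2: Block sponsor.** Input: helper $(\mathcal G_n)$, scale $s\ge1$.
>
> For $k=0,1,\dots$, put $n_k=4^k$ and $z_k=s\sqrt{bn_k}$.
> 1. Run a fresh copy of $\mathcal G_{n_k}$ for $n_k$ pulls. Stop early, before its $j$-th pull, if its own rewards satisfy $bj-S_{j-1}>z_k$.
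> 2. Let $Y_k$ be the sum of $r-b$ over the block, and increase $P$ by $\max\{Y_k,0\}/2$.

Call $B$ *summable* if $\sum_jB(2^j)/2^j<\infty$. In that case let $n_*$ be the least power of two with
$$n_*\ge\frac{160\mu_*}{g^2},\qquad \sum_{j\ge1}\frac{B(2^jn_*)}{2^jn_*}\le\frac g{512}.$$
Let $\mathcal A_S^\circ$ be the algorithm that runs fresh copies of $\mathcal A_S$ for $1,2,3,\dots$ pulls in turn.

**Theorem 1.** Suppose $\mathbb E\mathcal R_n(\mathcal A_S)\le B(n)=o(n)$. Use the block sponsor with $s=1$, with helper $\mathcal A_S$ if $B$ is summable and $\mathcal A_S^\circ$ otherwise. Then SponCB is conservative, $\mathbb EN_0(T)\le C$ for a constant $C$ independent of $T$, and
$$\mathbb E\mathcal R_T\le B(T)+\varepsilon(T)+C\Delta_0 .$$
Moreover:

(a) $\varepsilon(T)=o(B(T))+O_\nu(1)$, uniformly in $\alpha$. It is bounded in $T$ if $\mathbb EW(\mathcal A_S)<\infty$, or if $B(n)=O_\nu(n^\beta)$ with $\beta<1/2$.

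(b) If $B$ is summable, one can take $C=81gn_*/(\alpha\mu_0)$. For $B(n)=\sqrt{Dn}$ with $D\ge1$, this is $O(D/(\alpha\mu_0g))$.

(c) If this $D$ is known, the choice $s=\sqrt{D/b}$ gives $\mathbb E\mathcal R_T=O\big(\sqrt{DT}+\frac{D\Delta_0}{\alpha\mu_0g}\big)$.

The proof uses three further lemmas. For a sponsor $\mathcal F$, define
$$\widehat W=\sup_{m\ge1}(bm-S_{m-1}+P_{m-1}),\qquad \tau(y)=\min\{n:P_n\ge y\},\qquad \psi(y)=\mathbb E\mathcal R_{\tau(y)}(\mathcal F).$$
Thus $\widehat W$ is its budget including payouts, and $\psi(y)$ is the regret it incurs to pay out $y$.

**Lemma 2.** We have $W(\mathcal A\oplus\mathcal F)\le\widehat W$ and $\psi(y)\le g\,\mathbb E\tau(y)+\mathbb E\widehat W$. Also,
$$\mathbb E\mathcal R_T(\mathcal A\oplus\mathcal F)\le\mathbb E\mathcal R_T(\mathcal A)+\mathbb E\psi(W_T(\mathcal A)).$$

Call block $k$ *good* if it makes all $n_k$ pulls and $Y_k\ge gn_k/2$.

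**Lemma 3.** Let $\Lambda\ge\max\{1,64s^2b/g^2\}$, and suppose each block with $n_k\ge\Lambda$ is good with probability at least $31/32$. Then
$$\mathbb E\widehat W\le80\min\{b\Lambda,\,s\sqrt{b\Lambda}\},\qquad \psi(y)\le32y+18g\Lambda .$$
If $\mathbb E\mathcal R_n(\mathcal G_n)=o(n)$, then $\psi(y)=o(y)$. If $\mathbb E\mathcal R_n(\mathcal G_n)=O_\nu(\sqrt n)$, then $\psi(y)=O_\nu(1+\sqrt y)$.

**Lemma 4.** For every standard algorithm and all $u,h>0$,
$$\Pr\big[\sup_n(\xi_n-un)>h\big]\le e^{-2uh/\mu_*},\qquad \mathbb EW_T\le\mathbb E\mathcal R_T+2\mu_*/g .$$
If $\mathbb E\mathcal R_n=O_\nu(n^\beta)$ with $\beta<1/2$, then $\mathbb E\sqrt W$ is bounded uniformly in $\alpha$.

*Proof of Theorem 1.* Say that a run *settles at $t_0$* if $\mu_*t-S_t\le\frac g2\max\{t,t_0\}$ for all $t$ up to its horizon. Such a run has $bt-S_t\le\min\{b,g/2\}t_0$ throughout, and $S_t-bt\ge gt/2$ for $t\ge t_0$. Hence block $k$ is good if its helper, run without early stopping, settles at a $t_0$ with
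$$t_0\le n_k\qquad\text{and}\qquad \zeta:=b+\min\{b,g/2\}\,t_0\le z_k.\tag{2}$$

*Step 1: the helper settles.* Suppose $B$ is summable. By Markov's inequality, with probability at least $63/64$ we have $\mathcal R_{2^jn_*}\le g2^jn_*/8$ for all $j\ge1$. Since $\mathcal R_t$ is nondecreasing, this gives $\mathcal R_t\le\frac g4\max\{t,n_*\}$ for all $t$. By Lemma 4, $\xi_t\le g(t+n_*)/8$ for all $t$, except with probability $e^{-g^2n_*/(32\mu_*)}\le1/64$. So the helper settles at $t_0=n_*$ with probability at least $31/32$.

For $\mathcal A_S^\circ$, the regrets of the successive copies are independent. The $i$-th lies in $[0,i]$ and has mean $o(i)$. Kolmogorov's strong law gives $\mathcal R_n=o(n)$ almost surely and in mean, and $\xi_n=o(n)$ almost surely. So this helper also settles, with probability at least $31/32$, at some deterministic $t_0\ge160\mu_*/g^2$.

In both cases $t_0$ can be bounded uniformly in $\alpha$, because $g\ge\Delta_0$.

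*Step 2: default pulls.* By (2), Lemma 3 applies with $\Lambda=\max\{t_0,\zeta^2/b\}\le(t_0+1)^2$. Since $t_0\ge160\mu_*/g^2$,
$$\mathbb E\widehat W\le80\max\{\sqrt{bt_0},\zeta\}\le80gt_0 .$$
Lemmas 1 and 2 give the regret bound with $C=81gt_0/(\alpha\mu_0)$ and $\varepsilon(T)=\mathbb E\psi(W_T(\mathcal A_S))$. For $B(n)=\sqrt{Dn}$ we have $n_*=O(D/g^2)$. This proves (b).

*Step 3: the sponsor's regret.* By Lemma 3, for each $\delta>0$ we have $\psi(y)\le\delta y+c_\delta$, with $c_\delta$ independent of $\alpha$. Lemma 4 then gives $\varepsilon(T)\le\delta(B(T)+2/\Delta_0)+c_\delta$. If $\mathbb EW(\mathcal A_S)<\infty$, the linear bound on $\psi$ shows that $\varepsilon$ is bounded. If $\beta<1/2$, use $\psi(y)=O_\nu(1+\sqrt y)$ and $\mathbb E\sqrt W<\infty$. This proves (a).

For (c), we have $z_k=\sqrt{Dn_k}$ and $\zeta=O(D/g)$, so Lemma 3 applies with $\Lambda=O(D/g^2)$. It gives $\mathbb E\widehat W=O(D/g)$ and $\varepsilon(T)=O(\sqrt{DT}+D/g)$. If $g\ge\sqrt{D/T}$, then $D/g\le\sqrt{DT}$. Otherwise apply (1). $\square$

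**Remark 1.** With $s=1$, the algorithm needs neither $T$, $\Delta_0$, the values of $B$, nor confidence intervals. The proof is unchanged if pulls return extra feedback, so it covers combinatorial semi-bandits after rescaling the rewards. By Lemma 1, $\mathbb EW(\mathcal A_S)<\infty$ is exactly the case in which GenCB itself has bounded conservative regret.

### 3.1 Application to Conservative Multi-Armed Bandits (CMAB)

Let $\mathcal X=[K]$. The helper $\mathcal G_n$ is the greedy rule with an optimistic initial credit. It pulls an arm maximizing
$$\frac{\text{total reward of the arm}+h}{\text{number of pulls of the arm}},\qquad h=7\big(1+\sqrt{bn/K}\big),$$
where an unpulled arm has index $+\infty$. Take $s=120\sqrt K$.

**Theorem 2.** For every $\mathcal A_S$, SponCB has $\mathbb EN_0(T)=O(K/(\alpha g))$. If $\mathcal A_S$ is MOSS, then
$$\mathbb E\mathcal R_T=O\Big(\sqrt{KT}+\frac{K\Delta_0}{\alpha g}\Big)=O\Big(\sqrt{KT}+\frac K\alpha\Big).$$
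If $\mathcal A_S$ has regret $O_\nu(n^\beta)$ with $\beta<1/2$, then
$$\mathbb E\mathcal R_T\le\mathbb E\mathcal R_T(\mathcal A_S)+C'+O\Big(\frac{K\Delta_0}{\alpha g}\Big),$$
where $C'$ is independent of $T$ and of $\alpha\in(0,1/2]$.

**Remark 2.** The conservative regret does not involve the gaps between regular arms. The last bound preserves the leading constant of any logarithmic-regret algorithm, including asymptotically optimal ones.

### 3.2 Application to Conservative Linear Bandits (CLB)

Let $\mathcal X\subset\mathbb R^d$ be compact and $\mu_x=x^\top\theta^*$. Both the helper and $\mathcal A_S$ are phased elimination algorithms, described in Section C.

**Theorem 3.** For CLB, SponCB has $\mathbb EN_0(T)=O(d^2/(\alpha g))$ and
$$\mathbb E\mathcal R_T=O\Big(d\sqrt T+\frac{d^2\Delta_0}{\alpha g}\Big)=O\Big(d\sqrt T+\frac{d^2}\alpha\Big).$$
Conversely, let $d\ge2$, $\mu_0\le1/2$, $\alpha\le1/13$ and $T\ge d^2/(\alpha\mu_0)$. There is an arm set on which every conservative algorithm has worst-case regret $\Omega(d^2/\alpha)$.

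**Remark 3.** The unconstrained rate $d\sqrt T$ is known; see, for example, Gopalan (2027). The new part is the conservative term.

## 4 The Exact Price for Multi-Armed Bandits

### 4.1 Formulation of the Budget Game

Fix $K$ and $\mu_0$, and let $\nu$ range over $K$-armed instances with $\mu_*>\mu_0$. Let $\mathcal R_T^*$ be the minimax expected regret over conservative algorithms. For a standard algorithm $\mathcal A$, define
$$w_m(\mathcal A,\nu)=\mathbb E\max_{1\le j\le m}\Big(j-\frac{S_{j-1}}{\mu_0}\Big),\qquad \kappa_m=\inf_{\mathcal A}\sup_\nu\Delta_0\,w_m(\mathcal A,\nu).$$
Put $w_\infty=\sup_mw_m$ and $\kappa=\sup_m\kappa_m$. The number $\kappa$ depends only on $K$ and $\mu_0$.

### 4.2 Minimax Regret

**Theorem 4.** For all $K,T,\alpha,\mu_0$, we have
$$\mathcal R_T^*\le\frac\kappa\alpha+O(\sqrt{KT}),\qquad\text{and}\qquad \mathcal R_T^*\ge\frac{\kappa_m}\alpha-m\quad\text{for }1\le m\le\alpha T.$$
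In particular, for fixed $K$ and $\mu_0$, we have $\alpha\mathcal R_T^*\to\kappa$ whenever $\alpha T\to\infty$ and $\alpha^2T\to0$.

**Theorem 5.** (a) For every $\mu_0$,
$$\tfrac12(K+1)(1-\mu_0)\le\kappa_K\le\kappa\le(K+1)(1-\sqrt{\mu_0}).$$

(b) If $1/(1-\mu_0)$ is an integer, then $\kappa=\kappa_K=\frac12(K+1)(1-\mu_0)$.

(c) If $a=1/\mu_0$ is an integer, then
$$\kappa=\sup_{\mu_0<\mu<1}(\mu-\mu_0)\Big(\frac{K+1}2+\frac{Kq}{1-q}\Big),$$
where $q\in(0,1)$ solves $q=1-\mu+\mu q^a$.

**Remark 4.** The range $1/\alpha\ll T\ll1/\alpha^2$ is where the constraint dominates the regret without making it linear. The outer bounds in (a) differ by the factor $2/(1+\sqrt{\mu_0})<2$. In case (b), for all $T\ge K/\alpha$,
$$\mathcal R_T^*=\frac{(K+1)(1-\mu_0)}{2\alpha}\pm O(\sqrt{KT}).$$
The algorithm of Theorem 4 uses $T$, and for general $\mu_0$ one of its components comes from a compactness argument. The explicit rule of Section E can replace that component, and it attains all the upper bounds of Theorem 5.

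## 5 Conclusion and Future Works

A sponsor separates the cost of the constraint from the tail behavior of the base algorithm. This gives a valid general reduction, conservative regrets of optimal order for multi-armed and linear bandits, and the sharp constant for $K$ arms. We leave open a closed form for $\kappa$ at every $\mu_0$, and whether $\varepsilon(T)$ can always be made bounded when $B$ grows like $\sqrt T$ or faster. We have not treated the mean-variance model of Du et al.

# Supplementary Material

## A Technical Tools

*Proof of Lemma 1.* (a) A default pull earns more than $b$, and a regular pull is made only when a zero reward is affordable. So the constraint holds. After $N$ default pulls and $m-1$ regular pulls, the test reads $S_{m-1}+N\mu_0\ge b(N+m)$, that is, $\alpha\mu_0N\ge bm-S_{m-1}$. The count follows by induction on $m$. The regret bound follows because $\mathcal R_n$ is nondecreasing.

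(b) Default pulls carry no information. Skipping them, and continuing arbitrarily after round $T$, defines $\mathcal A$. Each regular pull must pass the test above, since otherwise a zero reward would violate the constraint. This proves the claim if at least $m$ regular pulls occur by time $T$. Otherwise $N_0(T)\ge T-m\ge(1-\alpha)m/\alpha$, so $\alpha\mu_0N_0(T)\ge bm\ge W_m$. $\square$

*Proof of Lemma 2.* Generate the trajectories of $\mathcal A$ and $\mathcal F$ independently in advance. After $j$ and $n$ pulls respectively, the rule ensures $bj-S_j(\mathcal A)\le P_n$. The budget needed for the next pull is
$$b(j+n+1)-S_j(\mathcal A)-S_n(\mathcal F)\le b(n+1)-S_n(\mathcal F)+P_n\le\widehat W.$$

During the first $T$ pulls, $\mathcal F$ is used only while $P_n<W_T(\mathcal A)$. So it makes at most $\tau(W_T(\mathcal A))$ pulls, and independence gives the regret bound.

Finally, for $\tau=\tau(y)$ we have $\mathcal R_\tau+\xi_\tau=g\tau+b\tau-S_\tau\le g\tau+\widehat W$. If $\mathbb E\tau<\infty$, optional stopping gives $\mathbb E\xi_\tau=0$. Otherwise the claim is trivial. $\square$

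*Proof of Lemma 3.* The blocks are independent, and each makes at least one pull because $z_k\ge b$. Put $\ell_k=\min\{z_k,bn_k\}$, so that $2\le\ell_{k+1}/\ell_k\le4$. Within block $k$, the block's own budget and its loss are at most $\ell_k$. Hence, if the sponsor's $m$-th pull belongs to block $k$,
$$bm-S_{m-1}+P_{m-1}\le2\ell_k-\sum_{i<k,\ i\text{ good}}\frac{gn_i}4.\tag{3}$$

Let $k_0$ be the first index with $n_{k_0}\ge\Lambda$. Then $n_{k_0}\le4\Lambda$ and $gn_{k_0}\ge8z_{k_0}$. Write $k=k_0+j$. If some block $k_0+i$ with $j/2\le i<j$ is good, then
$$gn_{k_0+i}/4\ge2\cdot4^iz_{k_0}\ge2z_k,$$
so the right side of (3) is nonpositive. There are $\lfloor j/2\rfloor$ such blocks. Therefore
$$\mathbb E\widehat W\le2\ell_{k_0}\sum_{j\ge0}4^j\,32^{-\lfloor j/2\rfloor}=20\ell_{k_0}\le80\min\{b\Lambda,s\sqrt{b\Lambda}\},$$
where the term $j=0$ covers all blocks up to $k_0$.

Let $k_1$ be the first index with $n_{k_1}\ge\max\{\Lambda,4y/g\}$. Any good block from $k_1$ on pays at least $y$. So block $k$ starts before the payout reaches $y$ with probability at most $p_k=32^{-\max\{k-k_1,0\}}$. Consequently
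$$\mathbb E\tau(y)\le\sum_kp_kn_k\le2n_{k_1}\le8\Lambda+32y/g .$$
Lemma 2 and $s\sqrt{b\Lambda}\le g\Lambda/8$ give the linear bound on $\psi$. Independence also gives
$$\psi(y)\le\sum_kp_k\,\mathbb E\mathcal R_{n_k}(\mathcal G_{n_k}).$$
Since $n_{k_1}\le4\max\{\Lambda,4y/\Delta_0\}$, the last two claims follow by summing geometric series. They are uniform in $\alpha$ whenever $\Lambda$ and the helper's regret bound are. $\square$

*Proof of Lemma 4.* For $r\in[0,1]$ with mean $\mu$ and $\lambda>0$, we have $e^{-\lambda r}\le1-\lambda r+\lambda^2r/2$. Hence $\mathbb Ee^{\lambda(\mu-r)}\le e^{\lambda^2\mu_*/2}$. With $\lambda=2u/\mu_*$, the process $e^{\lambda(\xi_n-un)}$ is a supermartingale, and Ville's inequality gives the tail bound.

Next, $W_T\le b+\mathcal R_T+\sup_n(\xi_n-gn)$. The supremum has mean at most $\mu_*/(2g)$, and $b\le\mu_*/g$.

For the last claim, use
$$W\le b+\sup_n(\mathcal R_n-gn/2)+\sup_n(\xi_n-gn/2).$$
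The second supremum has an exponential tail. If the first exceeds an integer $y\ge1$, then $\mathcal R_n>gn/2$ for some $n>y$. Hence $\mathcal R_{2^jy}>g2^jy/4$ for some $j\ge1$. By Markov's inequality and $g\ge\Delta_0$, this has probability $O_\nu(y^{\beta-1})$, which is integrable against $y^{-1/2}\,dy$ at infinity. $\square$

The next lemma removes the factor $1/\mu_0$. Say that a helper has *size* $D\ge1$ if, on every instance and for every $n\ge D\mu_*/g^2$, with probability at least $31/32$ the run of $\mathcal G_n$ satisfies
$$\mu_*t-S_t\le\tfrac12\max\big\{gt,\sqrt{D\mu_*n}\big\}\qquad\text{for all }t\le n.$$

**Lemma 5.** For a helper of size $D$ and $s=2\sqrt D$, every $\mathcal A_S$ satisfies
$$\mathbb EW(\mathcal A_S\oplus\mathcal F)=O(Db/g),\qquad \mathbb E\mathcal R_T(\mathcal A_S\oplus\mathcal F)\le33\,\mathbb E\mathcal R_T(\mathcal A_S)+O(D/g).$$
Consequently, SponCB has $\mathbb EN_0(T)=O(D/(\alpha g))$ and regret $O\big(\mathbb E\mathcal R_T(\mathcal A_S)+\sqrt{DT}+\frac{D\Delta_0}{\alpha g}\big)$.

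*Proof.* The helper settles at $t_0=\sqrt{D\mu_*n}/g\le n$. We have $\min\{b,g/2\}\sqrt{\mu_*}\le g\sqrt b$. Indeed, $\mu_*\le3b$ if $g\le2b$, and $\mu_*\le3g/2$ otherwise. Thus $\zeta\le b+\sqrt{Dbn}\le s\sqrt{bn}$, and (2) holds.

Apply Lemma 3 with $\Lambda=256D\mu_*/g^2$. If $g\ge b$, then $b\Lambda=O(Db/g)$. If $g<b$, then $s\sqrt{b\Lambda}=O(Db/g)$. Lemmas 2 and 4 now give the two displayed bounds. Lemma 1 gives the rest, using (1) when $g<\sqrt{D/T}$. $\square$

## B Proof for CMAB

*Proof of Theorem 2.* Draw each arm's reward sequence in advance. For $u>0$, let $\mathcal E_u$ be the event that, for every $j$, the first $j$ rewards of the best arm sum to at least $(\mu_*-u)j-h$. By Lemma 4, $\Pr[\mathcal E_u^c]\le e^{-2uh/\mu_*}$.

On $\mathcal E_u$, the index of the best arm never falls below $\mu_*-u$. Consider an arm pulled $j\ge1$ times. Its index before its last pull was at least $\mu_*-u$, so its total reward is at least $(\mu_*-u)(j-1)-h$. Summing over the arms gives
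$$\mu_*t-S_t\le ut+K(h+1)\qquad\text{for all }t.\tag{4}$$

Let $n\ge K\mu_*/g^2$ and $u=g/4$. Then $h\ge7(1+b/g)=7\mu_*/g$, so $\Pr[\mathcal E_u^c]\le e^{-3.5}<1/32$. Also $K\le\mu_*n$, so $K(h+1)\le15\sqrt{K\mu_*n}$. The helper therefore has size $3600K$.

MOSS has regret at most $49\sqrt{KT}$ on every instance with rewards in $[0,1]$ (Audibert and Bubeck 2009). Lemma 5 gives the first two claims.

Integrating (4) over $u$ gives $\mathbb E\mathcal R_n(\mathcal G_n)\le n/(2h)+K(h+1)=O_\nu(\sqrt n)$, uniformly for $\alpha\le1/2$. By Lemmas 3 and 4, $\mathbb E\psi(W(\mathcal A_S))$ is then at most a constant $C'$ as claimed. Lemmas 1 and 2 complete the proof. $\square$

## C Algorithm and Proof for CLB

We use the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári 2020, Theorem 21.1). Every compact subset of $\mathbb R^d$ carries a distribution $\pi$ on at most $d(d+1)/2$ points such that $x^\top(\sum_v\pi(v)vv^\top)^{-1}x\le d$ throughout the set. Inverses are taken on the span of the set.

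**Phases.** We follow the phased elimination scheme in Chapter 22 of the same book, with different thresholds. For horizon $n$, put
$$\mathcal X_0=\mathcal X,\qquad m_\ell=2^\ell d^2,\qquad \delta_\ell=16d\,n^{1/4}m_\ell^{-3/4}.$$
In phase $\ell$, take such a design $\pi$ on $\mathcal X_\ell$ and pull each support point $v$ exactly $\lceil m_\ell\pi(v)\rceil$ times. This uses between $m_\ell$ and $2m_\ell$ pulls. Compute least-squares estimates $\hat\mu_x$ from this phase alone, and let $\hat\mu=\max_{x\in\mathcal X_\ell}\hat\mu_x$. The set $\mathcal X_{\ell+1}$ is defined as follows.

- The helper keeps the arms with $\hat\mu_x\ge\hat\mu-2\delta_\ell\big(\sqrt{\hat\mu^+}+\delta_\ell\big)$. It is used with $s=12000d$.
- The algorithm $\mathcal A_S$ takes $n=T$ and keeps the arms with $\hat\mu_x\ge\hat\mu-2\delta_\ell$.

*Proof of Theorem 3.* For the analysis, let the phases continue beyond the horizon. Put $e_\ell=\max_{x\in\mathcal X_\ell}|\hat\mu_x-\mu_x|$. By Cauchy–Schwarz, $e_\ell^2\le(d/m_\ell)\,\eta^\top\Pi\eta$, where $\eta$ is the noise vector of the phase and $\Pi$ is an orthogonal projection of rank at most $d$.

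Given the past, the coordinates of $\eta$ are independent and centered, are bounded by $1$, and have variance at most $\mu_*$. Hence $\mathbb E\,\eta^\top\Pi\eta\le d\mu_*$ and $\mathbb E(\eta^\top\Pi\eta)^2\le(\operatorname{tr}\Pi)^2+2\operatorname{tr}\Pi^2\le3d^2$. This gives
$$\mathbb Ee_\ell^2\le d^2\mu_*/m_\ell,\qquad \mathbb Ee_\ell^4\le3d^4/m_\ell^2.\tag{5}$$

*The helper.* By (5), $\Pr[e_\ell>\delta_\ell\sqrt{\mu_*}]\le\sqrt{m_\ell/n}/256$. So with probability at least $63/64$, we have $e_\ell\le\delta_\ell\sqrt{\mu_*}$ whenever $m_\ell\le n$. Work on this event.

If the best arm lies in $\mathcal X_\ell$, then $|\hat\mu-\mu_*|\le\delta_\ell\sqrt{\mu_*}$, which implies
$$\sqrt{\mu_*}\le\sqrt{\hat\mu^+}+\delta_\ell\le\sqrt{\mu_*}+\tfrac32\delta_\ell .$$
The best arm therefore survives, and each survivor has gap at most
$$\min\{\mu_*,\,4\delta_\ell\sqrt{\mu_*}+3\delta_\ell^2\}\le7\delta_\ell\sqrt{\mu_*}.$$
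By induction over the phases,
$$\mathcal R_n\le\mu_*\min\{n,2d^2\}+\sum_{m_\ell\le n}28m_\ell\delta_\ell\sqrt{\mu_*}\le2900\,d\sqrt{\mu_*n}.$$
Kolmogorov's inequality gives $\max_{t\le n}\xi_t\le8\sqrt{\mu_*n}$ with probability at least $63/64$. So the helper has size $(6000d)^2$.

*The algorithm $\mathcal A_S$.* Let $v_\ell$ be the best mean in $\mathcal X_\ell$. Survivors of phase $\ell$ have mean at least $v_\ell-2\delta_\ell-2e_\ell$. Moreover,
$$v_\ell-v_{\ell+1}\le2e_\ell\mathbf 1\{e_\ell>\delta_\ell\}\le2e_\ell^4/\delta_\ell^3 .$$
By (5),
$$\mathbb E\mathcal R_T(\mathcal A_S)\le\min\{T,2d^2\}+\sum_{m_\ell\le T}\Big(8m_\ell\delta_\ell+8d\sqrt{m_\ell}+\frac{6Td^4}{m_\ell^2\delta_\ell^3}\Big).$$
Each summand is $O(d(Tm_\ell)^{1/4})$, so the total is $O(d\sqrt T)$. Lemma 5 gives the upper bounds.

*The lower bound.* We use Assouad's hypercube argument. Let $p=d-1$ and $\mathcal X=\{1\}\times\{\pm1\}^p$. For $\sigma$ uniform on $\{\pm1\}^p$, let the rewards be Bernoulli with means
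$$\mu_x=\frac{5b}6+\frac b{3p}\sum_{i=1}^p\sigma_ix_i\in\Big[\frac b2,\frac{7b}6\Big].$$
Then $\Delta_0=7b/6-\mu_0\ge\mu_0/13$.

Flipping one $\sigma_i$ changes each mean by $2b/(3p)$. Since $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, the divergence per pull is at most $3b/p^2$. Over $n=\lfloor p^2/(24b)\rfloor$ pulls, Pinsker's inequality bounds the total variation distance by $1/4$.

Thus, for any standard algorithm and $t\le n$, we have $\mathbb E[\sigma_ix_{t,i}]\le1/4$ and $\mathbb Er_t\le11b/12$. It follows that $\mathbb EW_{n+1}\ge(n+1)b/12\ge p^2/288$. Since $n+1\le d^2/\mu_0\le\alpha T$, Lemma 1(b) gives regret at least $p^2/(13\cdot288\,\alpha)$ for some $\sigma$. $\square$

## D Proof for the Minimax Regret

*Proof of Theorem 4.* *Lower bound.* We have $\mathbb EW_m\ge\mu_0w_m-\alpha\mu_0m$. By Lemma 1(b), the regret is at least $\Delta_0w_m(\mathcal A,\nu)/\alpha-m$ on instances whose arms all have an atom at $0$. These instances are dense in total variation, and $\Delta_0w_m$ is continuous in that distance. Taking the supremum over $\nu$ proves the bound.

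*Upper bound.* Put $\gamma=\sqrt{K/T}$. If $\gamma>1$, use (1). If $\alpha>\gamma$, Theorem 2 already gives $O(\sqrt{KT})$. So assume $\alpha\le\gamma\le1$. We use $\kappa\le K+1$, which is proved independently in Section E.

Let $\Gamma$ be the set of multiples of $\gamma$ in $[0,1]$. An algorithm for $\Gamma$-valued rewards assigns a distribution on $[K]$ to each of countably many histories. These algorithms form a compact space in the product topology.

On this space let $f_m=\sup_\nu\Delta_0w_m$, where $\nu$ ranges over $\Gamma$-valued instances. Each $w_m(\cdot,\nu)$ is continuous, so $f_m$ is lower semicontinuous. It attains its minimum, which is at most $\kappa_m\le\kappa$. The sets $\{f_m\le\kappa\}$ are thus nonempty, compact and nested. An algorithm $\mathcal A^\Gamma$ in their intersection has $\Delta_0w_\infty\le\kappa$ on all $\Gamma$-valued instances.

Define a sponsor $\mathcal F'$ as follows. It runs $\mathcal A^\Gamma$ on the rewards $r/(1+\gamma)$ rounded down to $\Gamma$, and pays $P_n=\mu_0\gamma n$. Let $\mathcal A'=\mathrm{MOSS}\oplus\mathcal F$, where $\mathcal F$ is the sponsor of Theorem 2. We run GenCB$(\mathcal A'\oplus\mathcal F')$.

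If $\Delta_0<4\gamma$ or $\Delta_0T<\kappa/\alpha$, then (1) bounds the regret by $\kappa/\alpha+5\gamma T$. Suppose that neither holds. The rounded instance has best mean at least $\mu_*-2\gamma$. Writing $S'$ for sums of rounded rewards,
$$bm-S_{m-1}+P_{m-1}\le(1+\gamma)(\mu_0m-S'_{m-1}).$$
Therefore
$$\mathbb E\widehat W(\mathcal F')\le\frac{(1+\gamma)\mu_0\kappa}{\Delta_0-2\gamma}\le\frac{\mu_0\kappa}{\Delta_0}\Big(1+\frac{6\gamma}{\Delta_0}\Big).\tag{6}$$

Lemmas 1 and 2 split the regret into three parts.

- By (6) and $\kappa/(\alpha\Delta_0)\le T$, the default arm costs at most $1+\kappa/\alpha+6\gamma T$.
- By Lemma 5 and $g\ge4\gamma$, the algorithm $\mathcal A'$ costs $O(\sqrt{KT}+K/\gamma)$.
- The sponsor $\mathcal F'$ has $\tau(y)\le1+y/(\mu_0\gamma)$, and Lemma 5 gives $\mathbb EW(\mathcal A')=O(Kb/g)$. So it costs at most $g+g\,\mathbb EW(\mathcal A')/(\mu_0\gamma)+\mathbb E\widehat W(\mathcal F')=O(K/\gamma)$.

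Since $\gamma T=K/\gamma=\sqrt{KT}$, the upper bound follows. For the limit, note that $\alpha\to0$ in the stated regime, apply the lower bound with $m$ fixed, and then let $m\to\infty$. $\square$

## E Proof for the Budget Game

*Proof of Theorem 5.* *Lower bound in (a).* Let arm $i$ always pay $1$ and the other arms pay $0$. Fix the algorithm's random seed, and let $J_i$ be the first time it pulls arm $i$ when all observed rewards are $0$. The maximum defining $w_K$ equals $\min\{J_i,K\}$. The finite $J_i$ are distinct, so the average of this maximum over $i$ is at least $(K+1)/2$. Here $\Delta_0=1-\mu_0$.

*An explicit rule.* Let $Z_i(n)$ be the sum of $1-r/\mu_0$ over the first $n$ rewards of arm $i$. Its increments are at most $1$. Draw independent offsets $U_i$, uniform on $[0,1]$, and always pull an arm minimizing the current value of $Z_i+U_i$.

Let $*$ denote the best arm, $M=\sup_{n\ge0}Z_*(n)$, and $u=M+U_*$. An arm $i\ne*$ is never pulled again once $Z_i>u-U_i$.

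Condition on all reward sequences and on $U_*$. Let $p\in[0,u]$ be the supremum of the values of $Z_i$ before it first exceeds $u$. If $u-U_i<p$, the arm is abandoned before it reaches any value above $p$. In every case it never exceeds $p+1$. Since $\Pr[u-U_i\ge p]\le u-p$, the supremum of the values it reaches has conditional mean at most $u$.

After $j-1$ pulls, $j-S_{j-1}/\mu_0$ equals $1$ plus the sum of the current values $Z_i$. Hence
$$w_\infty\le1+\mathbb EM+(K-1)\big(\mathbb EM+\tfrac12\big)=K\big(\mathbb EM+\tfrac12\big)+\tfrac12.\tag{7}$$
The variable $M$ is a convex function of the best arm's rewards. By Jensen's inequality, replacing them with Bernoulli rewards of the same mean $\mu=\mu_*$ can only increase $\mathbb EM$. We make this replacement from now on.

*Upper bounds in (a) and (b).* We use Kingman's (1962) second-moment argument. Let $V=\mu_0M$, which has an exponential tail by Lemma 4. Let $X=\mu_0-r$ be an independent increment, and put $I=\max\{-(V+X),0\}$.

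The variable $V+X+I=\max\{V+X,0\}$ has the same law as $V$. Comparing first and second moments gives
$$\mathbb EI=\Delta_0,\qquad 2\Delta_0\mathbb EV=\mathbb EX^2-\mathbb EI^2 .$$
Since $\mathbb EX^2=\mu_0(1-\mu_0)+\Delta_0(1-2\mu_0)$, we obtain
$$\Delta_0\big(\mathbb EM+\tfrac12\big)=\frac{1-\mu_0}2+\frac{\Delta_0(1-\mu_0)-\mathbb EI^2}{2\mu_0}.\tag{8}$$

The variable $I$ vanishes unless $r=1$, so Cauchy–Schwarz gives $\mathbb EI^2\ge\Delta_0^2/\mu$. The last term of (8) is then at most
$$\tfrac12(1-\mu_0/\mu)(1-\mu)\le\tfrac12(1-\sqrt{\mu_0})^2 .$$
Thus (8) is at most $1-\sqrt{\mu_0}$. Together with (7) and $\Delta_0/2\le(1-\mu_0)/2\le1-\sqrt{\mu_0}$, this proves (a).

If $1/(1-\mu_0)$ is an integer, then $X$ and $V$ are multiples of $1-\mu_0$. Hence $I\in\{0,1-\mu_0\}$ and $\mathbb EI^2=\Delta_0(1-\mu_0)$. The last term of (8) vanishes, and (7) proves (b).

*Proof of (c).* Fix $\mu\in(\mu_0,1)$ and put $\mu'=\mu q^{a-1}$, so that $1-\mu'=(1-\mu)/q$. The increments $1-ar$ lie in $\{1,1-a\}$. The likelihood ratio of Bernoulli$(\mu)$ to Bernoulli$(\mu')$ is $q^{1-ar}$.

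Let $Q$ be the law under which all arms are Bernoulli$(\mu')$. Under $Q$, the sum $\sum_iZ_i$ is a random walk whose law does not depend on the algorithm. Since $\mathbb E_Qq^{1-ar}=1$, Jensen's inequality shows that its drift is positive. Its upward steps have size one, so it hits each integer $j\ge0$ at an almost surely finite first time $\sigma_j$.

Let $P_i$ be the law under which arm $i$ is changed to Bernoulli$(\mu)$. Then
$$P_i[\sigma_j<m]=\mathbb E_Q\big[q^{Z_i}\mathbf 1\{\sigma_j<m\}\big],\tag{9}$$
where $Z_i$ is evaluated at time $\sigma_j$. Taking $K=1$ and $m\to\infty$ gives $\Pr[M\ge j]=q^j$. So $\mathbb EM=q/(1-q)$, and (7) gives the upper bound in (c). The case $\mu=1$ is covered by the limit $\mu\uparrow1$.

For the lower bound, let $\varphi$ be the piecewise linear interpolation of $k\mapsto q^k$ on the integers. It is convex. At time $\sigma_j$ the $Z_i$ are integers with sum $j$, so $\frac1K\sum_iq^{Z_i}\ge\varphi(j/K)$. Since $w_m=\sum_{j\ge0}\Pr[\sigma_j<m]$, (9) shows that every algorithm satisfies
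$$\frac1K\sum_iw_m(\mathcal A,P_i)\ge\sum_{j\ge0}\varphi(j/K)\,Q[\sigma_j<m].$$
The right side does not depend on $\mathcal A$. As $m\to\infty$ it increases to
$$\sum_{j\ge0}\varphi(j/K)=\frac{K+1}2+\frac{Kq}{1-q}.$$
Multiplying by $\Delta_0=\mu-\mu_0$ and taking the supremum over $\mu$ completes the proof. $\square$
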